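\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{An Elementary Analysis of Nash Equilibria in Consumer Load Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the price of electricity follows the load, consumers who schedule their own demands play a noncooperative game. Agarwal and Cui studied four such games, which combine average-cost or increasing-block pricing with zero or constant-rate revenue. This paper gives a short, self-contained proof of their existence and uniqueness results, with one criterion corrected. As in their model, all time slots share one convex, continuously differentiable cost function with a capacity limit, and equilibrium payments are finite. Equilibria are constructed directly in all four games. For strictly convex costs, uniqueness follows from comparing two single-slot demand vectors at one suitably chosen consumer. With zero revenue and sufficient total capacity, the only equilibrium under either scheme spreads each demand evenly over the day. With constant-rate revenue and no minimum demands, the equilibrium is unique under increasing-block pricing. Under average-cost pricing the original uniqueness criterion fails in both directions, and an exact one is proved in its place. No fixed-point theorem, routing theorem, or second derivative is used.
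\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium, Smart Grid, load balancing, average-cost pricing, serial cost sharing.
\end{IEEEkeywords}

\section{Introduction}

A flat electricity tariff gives consumers no reason to avoid the hours in which generation is expensive. A tariff that responds to the load supplies such a reason, but it also makes each bill depend on the schedules of the other consumers. A retailer who adopts one therefore needs to know whether selfish scheduling has an equilibrium, whether there is only one, and whether it flattens the load.

Agarwal and Cui \cite{AC} addressed these questions for two pricing schemes and two revenue models. Their main result is that an equilibrium exists in all four cases and is unique, under suitable conditions, in three of them, with both schemes giving the same even schedule when there is no revenue. They obtain existence from Kakutani's theorem. For zero-revenue uniqueness, they invoke a theorem on routing over generalized nearly-parallel graphs \cite{BFHH} under average-cost pricing, and give a separate case analysis under increasing-block pricing.

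Direct uniqueness proofs for routing over parallel links go back to Orda, Rom, and Shimkin \cite{ORS}, whose argument was adapted to hourly billing in \cite{JBGO}. The shortest proof of this kind known to us is due to Harks \cite[Thm.~4.1]{H1}. It takes two equilibria, divides the links according to the sign of the change in load, and treats first the total loads and then the individual flows; existence again rests on a fixed-point theorem. These results allow unequal links. However, \cite{H1} needs a convex unit price, and \cite{ORS} needs each player's marginal cost to increase with the total flow when its own flow is fixed. Both requirements fail for the average cost of the strictly convex function $y^2/(1+y)$. The uniqueness theorem in \cite{H2} instead needs an upper bound on the curvature of the price.

The games within a single time slot are classical. Average-cost pricing gives a Cournot game with concave industry revenue. Without a shared capacity, uniqueness for such games is due to Murphy, Sherali, and Soyster \cite{MSS}, with a simple proof by von Mouche and Quartieri \cite{MQ}; see also \cite{W}. We borrow from the Cournot literature the reduction to one scalar equation \cite{SY} and the use of shares as variables \cite{CH}. Increasing-block pricing is the serial cost sharing rule of Moulin and Shenker \cite{MS}. Single-slot uniqueness for that rule is theirs, as is the idea of working upward from the smallest demand.

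In this paper we exploit the fact that all slots have the same cost function, and compare \emph{two slots of one equilibrium} rather than two equilibria. If the cost is strictly convex and the slots differ, some consumer has both a larger demand and a larger marginal payment in one of them, and gains by shifting demand to the other. This gives the even schedule and its uniqueness in a single step. Finding that consumer takes a few lines for each scheme, and the same comparison settles uniqueness with constant-rate revenue. Apart from a clause on capacity, it says that the marginal payments form a $P$-function in the sense of Mor\'e and Rheinboldt \cite{MR}. None of the cited results is used in our proofs.

One assertion of \cite{AC}, the uniqueness criterion for average-cost pricing with constant-rate revenue, is false as stated. We give counterexamples and prove the exact criterion for strictly convex costs.

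Section~\ref{sec:model} presents the model, the theorem, and the steps common to both schemes. Sections~\ref{sec:avg} and~\ref{sec:block} complete the proof for average-cost and increasing-block pricing, respectively, and Section~\ref{sec:conc} concludes. The remarks are not needed for the proof.

\section{System Model}
\label{sec:model}

One retailer serves $N$ consumers over $T$ time slots. Supplying a load $y$ in any slot costs $C(y)$. On $[0,U]$, where $U>0$ is the capacity, $C$ is convex, non-decreasing, and continuously differentiable, with $C(0)=0$. For $y>U$ we set $C(y)=C'(y)=\infty$. The average cost is $A(y)=C(y)/y$, with $A(0)=C'(0)$.

The demands in one slot form a vector $\bu=(u_1,\ldots,u_N)\geq 0$ with load $|\bu|=\sum_j u_j$. We call $\bu$ \emph{admissible} if $|\bu|\leq U$ and \emph{full} if $|\bu|=U$. Under average-cost and increasing-block pricing, respectively, consumer $i$ pays
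\begin{equation}
M_i(\bu)=u_iA(|\bu|)
\qquad\text{and}\qquad
M_i(\bu)=\int_0^{u_i}C'\Big(\sum_j\min(z,u_j)\Big)\,dz .
\label{eq:pay}
\end{equation}
A zero demand always costs nothing. We write $a^+=\max(a,0)$.

\subsection{Noncooperative Load Balancing Game}

Consumer $i$ chooses demands $x^i_t\geq0$ with $\sum_t x^i_t\geq\beta_i$, where $\beta_i\geq 0$ is given, in order to maximize
\[
\pi^i=\sum_{t=1}^T\big(\phi^i_t x^i_t-M_i(\bx_t)\big),
\qquad \bx_t=(x^1_t,\ldots,x^N_t).
\]
The two revenue models and their assumptions are those of \cite{AC}.
\begin{itemize}
\item \emph{Zero revenue:} all $\phi^i_t=0$, and $\sum_i\beta_i<TU$.
\item \emph{Constant-rate revenue:} the rates $\phi^i_t\geq0$ are arbitrary, and all $\beta_i=0$.
\end{itemize}
A Nash equilibrium point (NEP) is a profile with finite payments at which no consumer gains by changing its own demands. Equilibrium payments are also taken to be finite in \cite{AC}; we return to this point in Sections~\ref{sec:avg0} and~\ref{sec:block0}. Under either scheme, all payments are finite exactly when every $\bx_t$ is admissible.

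\begin{thm}
\label{thm}
For the model above, the following statements hold.
\begin{enumerate}
\item[(a)] Each of the four games has an NEP.
\end{enumerate}
Suppose in addition that $C$ is strictly convex on $[0,U]$.
\begin{enumerate}
\item[(b)] With zero revenue, the only NEP under either scheme is $x^i_t=\beta_i/T$.
\item[(c)] With constant-rate revenue and average-cost pricing, there is more than one NEP if and only if, in some slot $t$, at least two consumers have $\phi^i_t>A(U)$ and
\begin{equation}
\sum_i\big(\phi^i_t-A(U)\big)^+>C'(U)-A(U).
\label{eq:crit}
\end{equation}
An NEP with no full slot is always the only NEP.
\item[(d)] With constant-rate revenue and increasing-block pricing, the NEP is unique.
\end{enumerate}
\end{thm}

\subsection{Marginal Payments and Separation}
\label{sec:marg}

Let $s_i(\bu)=u_i/|\bu|$ be the share of consumer $i$, with $s_i(\mathbf 0)=0$. We define the load $L_i$ seen by this consumer and, when $L_i\leq U$, its marginal payment $K_i$:
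\begin{align}
&\text{average-cost:} & L_i(\bu)&=|\bu|, & K_i&=(1-s_i)A(L_i)+s_iC'(L_i);\label{eq:Ka}\\
&\text{increasing-block:} & L_i(\bu)&=\sum_j\min(u_i,u_j), & K_i&=C'(L_i).\label{eq:Kb}
\end{align}
Start from an admissible vector and vary $u_i$ alone. Then $L_i$ increases continuously and strictly with $u_i$, and $M_i$ is finite exactly while $L_i\leq U$. On that interval, differentiating (\ref{eq:pay}) gives $\partial M_i/\partial u_i=K_i$. For the integral, note that its integrand does not depend on $u_i$ when $z\leq u_i$.

On $[0,U]$ we have $A(y)=\int_0^1C'(\theta y)\,d\theta$. Hence $A$ is continuous and non-decreasing, and $A(y)\leq C'(y)$, with equality only if $C'$ is constant on $[0,y]$. It follows that the weighted mean in (\ref{eq:Ka}) is non-decreasing both in the share and in the load. If $C$ is strictly convex, it is strictly increasing in the load and, at a positive load, in the share.

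Since $s_i$ and $L_i$ are non-decreasing in $u_i$, so is $K_i$ under both schemes. As $K_i\geq0$, the payment $M_i$ is a convex, non-decreasing function of $u_i$ with values in $[0,\infty]$.

\begin{defi}
Two admissible vectors are \emph{separated} if they can be named $\bu$ and $\bv$ so that some consumer $i$ has
\begin{equation}
v_i<u_i,\qquad K_i(\bv)<K_i(\bu),\qquad L_i(\bv)<U .
\label{eq:sep}
\end{equation}
\end{defi}

\begin{lem}
\label{lem:zero}
With zero revenue, $x^i_t=\beta_i/T$ is an NEP. It is the only one if $C$ is strictly convex and any two distinct admissible vectors, not both full, are separated.
\end{lem}

\begin{proof}
The even profile is admissible. Against it, consumer $i$ faces the same convex, non-decreasing payment function $m$ in every slot. Any feasible demands $z_1,\ldots,z_T$ therefore cost
\[
\sum_t m(z_t)\geq T\,m\Big(\frac1T\sum_t z_t\Big)\geq T\,m(\beta_i/T),
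\]
so the even profile is an NEP.

Now take any NEP. Strict convexity gives $K_i>0$ at positive demands, so no consumer buys more than $\beta_i$ in total. Since $\sum_i\beta_i<TU$, some slot is not full. If another slot had a different demand vector, the two would be separated. The consumer in (\ref{eq:sep}) could then move a small amount $\varepsilon$ from the slot carrying $\bu$ to the slot carrying $\bv$, and save $\varepsilon(K_i(\bu)-K_i(\bv))+o(\varepsilon)>0$. Hence all slots carry the same vector, and $x^i_t=\beta_i/T$.
\end{proof}

With constant-rate revenue, no constraint links the slots, so a profile is an NEP exactly when each $\bx_t$ is an equilibrium of its own slot. In this model we fix a slot and write $\phi_i$ for $\phi^i_t$.

\begin{lem}
\label{lem:rate}
An admissible $\bu$ is an equilibrium of the slot if and only if, for every $i$,
\begin{equation}
u_i>0\ \Rightarrow\ K_i(\bu)\leq\phi_i,
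\qquad
L_i(\bu)<U\ \Rightarrow\ K_i(\bu)\geq\phi_i .
\label{eq:foc}
\end{equation}
Two equilibria of the slot are never separated.
\end{lem}

\begin{proof}
These are the first-order conditions for maximizing the concave function $\phi_iu_i-M_i$ over the interval on which it is finite. Two equilibria satisfying (\ref{eq:sep}) would give $\phi_i\leq K_i(\bv)<K_i(\bu)\leq\phi_i$.
\end{proof}

For each scheme, it remains to find the consumer in (\ref{eq:sep}) and to solve (\ref{eq:foc}).

\section{Nash Equilibrium with Average-Cost Pricing}
\label{sec:avg}

In this section $K_i$ is given by (\ref{eq:Ka}).

\subsection{Zero-Revenue Model}
\label{sec:avg0}

We look for a consumer whose share is at least as large in the heavier slot.

\begin{lem}
\label{lem:sepa}
If $C$ is strictly convex, any two distinct admissible vectors, not both full, are separated.
\end{lem}

\begin{proof}
Name them so that $|\bv|\leq|\bu|$; then $|\bv|<U$ and $|\bu|>0$. If the loads are equal, some consumer $i$ has $s_i(\bv)<s_i(\bu)$. If $|\bv|<|\bu|$, some consumer with $u_i>0$ has $s_i(\bv)\leq s_i(\bu)$, because the shares of such consumers sum to one in $\bu$ and to at most one in $\bv$. In either case, passing from $\bv$ to $\bu$ raises one of the share and the load and does not lower the other. Thus $v_i<u_i$ and $K_i(\bv)<K_i(\bu)$.
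\end{proof}

Together with Lemma~\ref{lem:zero}, this proves Theorem~\ref{thm}(b) for average-cost pricing. In particular, the load and the price are the same in every slot.

\medskip
\noindent\textbf{Remark:} Infinite payments have to be excluded here. If two consumers with positive $\beta_i$ each demand more than $U$ in every slot, neither can reach a finite bill alone. The exclusion is automatic if daily totals must equal $\beta_i$, as in the routing formulation of \cite{AC}, since the other consumers then leave room for at least $TU-\sum_{j\neq i}\beta_j>\beta_i$ units.

\subsection{Constant-Rate Revenue Model}

We make the shares proportional to the margins $(\phi_i-A)^+$, which leaves only the load to be chosen.

\begin{lem}
\label{lem:exa}
Each slot has an equilibrium.
\end{lem}

\begin{proof}
Put $W(y)=\sum_i(\phi_i-A(y))^+$ and $G(y)=C'(y)-A(y)\geq0$. If $W(0)=0$, then $\bu=\mathbf 0$ satisfies (\ref{eq:foc}). Otherwise $W(0)>0=G(0)$. Let $y$ be the first point of $[0,U]$ at which $W=G$, or $y=U$ if there is none. By continuity $W(y)\geq G(y)$, with equality if $y<U$. Moreover $W(y)>0$: either $G(y)>0$, or $C'$ is constant on $[0,y]$ and $W(y)=W(0)$. Set $u_i=y\,(\phi_i-A(y))^+/W(y)$. Then $|\bu|=y$ and
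\[
K_i(\bu)=A(y)+\frac{G(y)}{W(y)}\,\big(\phi_i-A(y)\big)^+ .
\]
This is at most $\phi_i$ if $u_i>0$, and equals $\max(A(y),\phi_i)$ if $y<U$. Hence (\ref{eq:foc}) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
By Lemmas~\ref{lem:rate} and~\ref{lem:sepa}, two distinct equilibria of a slot must both be full. For a full vector, (\ref{eq:foc}) says exactly that
\[
0\leq u_i\leq b_i:=\frac{U\,(\phi_i-A(U))^+}{C'(U)-A(U)}\qquad\text{for all } i.
\]
At most one full vector obeys these bounds if $\sum_ib_i\leq U$, or if at most one $b_i$ is positive. Otherwise the full vector $u_i=Ub_i/\sum_jb_j$ has two coordinates strictly between their bounds, and small transfers between them give further equilibria. Finally, $\sum_ib_i>U$ is (\ref{eq:crit}).
\end{proof}

\noindent\textbf{Remark:} It is asserted in \cite[Sec.~III-B]{AC} that only consumers with the highest rate can buy, and that the NEP is unique exactly when no slot has a tie for that rate. The derivation there takes the marginal payment to be $A$, omitting the term $s_i(C'-A)$. For counterexamples, let $N=2$, $T=1$, and $C(y)=y^2$, so that $K_i=|\bu|+u_i$.
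\begin{itemize}
\item With $U=10$ and rates $(5,4)$, the only NEP is $(2,1)$, and both consumers buy.
\item With $U=10$ and rates $(3,3)$, the only NEP is $(1,1)$, despite the tie.
\item With $U=1$ and rates $(5,4)$, every full vector is an NEP, although there is no tie.
\end{itemize}
Theorem~\ref{thm}(c) recovers the uniqueness claimed in \cite{AC} whenever it is true for a strictly convex cost. Strict convexity cannot be dropped, since a lone consumer is indifferent along any interval on which $C'$ equals its rate.

\section{Nash Equilibrium with Increasing-Block Pricing}
\label{sec:block}

In this section $K_i=C'(L_i)$, with $L_i$ given by (\ref{eq:Kb}).

\subsection{Zero-Revenue Model}
\label{sec:block0}

We look at the smallest demand on which two vectors disagree. The proof of \cite[Lemma~5]{AC} works with the largest such demands, starting from equal marginal prices in all slots. Taking the smallest gives a termwise inequality, which also covers zero demands.

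\begin{lem}
\label{lem:sepb}
If $C$ is strictly convex, any two distinct admissible vectors are separated.
\end{lem}

\begin{proof}
Among the consumers with $u_i\neq v_i$, choose one for which $\min(u_i,v_i)$ is least, and name the vectors so that $v_i<u_i$. Every $j$ then has $u_j=v_j$ or $u_j\geq v_i$. Either way,
\[
\min(v_i,v_j)\leq\min(u_i,u_j),
\]
and the inequality is strict for $j=i$. Summing gives $L_i(\bv)<L_i(\bu)\leq U$, and hence $K_i(\bv)<K_i(\bu)$.
\end{proof}

Together with Lemma~\ref{lem:zero}, this completes the proof of Theorem~\ref{thm}(b).

\medskip
\noindent\textbf{Remark:} Under this scheme, part (b) holds even if infinite payments are allowed in the definition of an NEP. Suppose the set $S$ of consumers with infinite bills were nonempty. Each consumer $j\notin S$ buys exactly $\beta_j$. Their combined load $r_t$ in slot $t$ is at most $U$, since the largest of them sees a load of at least $r_t$. The member of $S$ with the least $\beta_i$ could then demand $(U-r_t)/|S|$ in slot $t$. This keeps $L_i\leq U$ and totals at least $\sum_{j\in S}\beta_j/|S|\geq\beta_i$, so it is a profitable deviation.

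\subsection{Constant-Rate Revenue Model}

We arrange for each consumer to see the load that it would buy if it were alone.

\begin{lem}
\label{lem:exb}
Each slot has an equilibrium.
\end{lem}

\begin{proof}
Let $q_i$ maximize $\phi_iq-C(q)$ over $[0,U]$, and number the consumers so that $q_1\leq\cdots\leq q_N$. With $u_0=q_0=L_0=0$, set
\[
u_i=u_{i-1}+\frac{q_i-q_{i-1}}{N-i+1},\qquad i=1,\ldots,N.
\]
These demands are non-decreasing, so $L_i-L_{i-1}=(N-i+1)(u_i-u_{i-1})=q_i-q_{i-1}$. Thus $L_i(\bu)=q_i$ for all $i$, and $|\bu|=q_N\leq U$. Since $u_i>0$ implies $q_i>0$, the conditions (\ref{eq:foc}) follow from the optimality of $q_i$.
\end{proof}

Theorem~\ref{thm}(a) now follows from Lemmas~\ref{lem:zero}, \ref{lem:exa}, and~\ref{lem:exb}, and Theorem~\ref{thm}(d) from Lemmas~\ref{lem:rate} and~\ref{lem:sepb}. The proof of the theorem is complete.

\medskip
\noindent\textbf{Remark:} The capacity may instead be modeled by letting $C'(y)\to\infty$ as $y\uparrow U$. The same arguments apply, because the smaller marginal payment in (\ref{eq:sep}) is always taken below capacity and so is finite. In Lemma~\ref{lem:exb} we then have $q_N<U$. In Lemma~\ref{lem:exa} we have $y<U$, since $W$ is bounded while $G(y)\geq\frac12\big(C'(y)-C'(y/2)\big)\to\infty$. The exceptional case in Theorem~\ref{thm}(c) therefore does not occur.

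\section{Conclusion}
\label{sec:conc}

We have given an elementary proof of the equilibrium results for the four load balancing games of Agarwal and Cui. Existence follows from Jensen's inequality, a scalar equation, and an explicit recursion. For strictly convex costs, every uniqueness statement comes from one comparison of two demand vectors. Applied to two slots of a zero-revenue equilibrium, it forces the even schedule. Applied to two constant-rate equilibria of a slot, it shows that they can differ only under average-cost pricing, and then only in how a fully used capacity is divided.

\begin{thebibliography}{13}

\bibitem{AC} T.~Agarwal and S.~Cui, ``Noncooperative games for autonomous consumer load balancing over smart grid,'' arXiv:1104.3802, 2011.

\bibitem{BFHH} U.~Bhaskar, L.~Fleischer, D.~Hoy, and C.-C.~Huang, ``On the uniqueness of equilibrium in atomic splittable routing games,'' \emph{Math. Oper. Res.}, vol.~40, no.~3, pp.~634--654, 2015. Preliminary version: ``Equilibria of atomic flow games are not unique,'' \emph{Proc. SODA}, 2009.

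\bibitem{ORS} A.~Orda, R.~Rom, and N.~Shimkin, ``Competitive routing in multiuser communication networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~1, no.~5, pp.~510--521, 1993.

\bibitem{JBGO} P.~Jacquot, O.~Beaude, S.~Gaubert, and N.~Oudjane, ``Analysis and implementation of a hourly billing mechanism for demand response management,'' arXiv:1712.08622, 2017.

\bibitem{H1} T.~Harks, ``Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games,'' arXiv:2611.25757, 2026.

\bibitem{H2} T.~Harks, ``Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games,'' arXiv:2607.17684, 2026.

\bibitem{MSS} F.~H. Murphy, H.~D. Sherali, and A.~L. Soyster, ``A mathematical programming approach for determining oligopolistic market equilibrium,'' \emph{Math. Program.}, vol.~24, pp.~92--106, 1982.

\bibitem{MQ} P.~von Mouche and F.~Quartieri, ``Cournot equilibrium uniqueness in case of concave industry revenue: A simple proof,'' \emph{Econ. Bull.}, vol.~35, pp.~1299--1305, 2015.

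\bibitem{W} A.~Watts, ``On the uniqueness of equilibrium in Cournot oligopoly and other games,'' \emph{Games Econ. Behav.}, vol.~13, pp.~269--285, 1996.

\bibitem{SY} F.~Szidarovszky and S.~Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{Int. Econ. Rev.}, vol.~18, no.~3, pp.~787--789, 1977.

\bibitem{CH} R.~Cornes and R.~Hartley, ``The geometry of aggregative games,'' Economics Discussion Paper EDP-0514, University of Manchester, 2005.

\bibitem{MS} H.~Moulin and S.~Shenker, ``Serial cost sharing,'' \emph{Econometrica}, vol.~60, no.~5, pp.~1009--1037, 1992.

\bibitem{MR} J.~J. Mor\'e and W.~C. Rheinboldt, ``On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings,'' \emph{Linear Algebra Appl.}, vol.~6, pp.~45--68, 1973.

\end{thebibliography}
\end{document}
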